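\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{example}{Running Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\EF}{\mathrm{EF}}

\title{Online Cake Cutting:\\ How Many Players Can Be Treated Fairly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walsh proved that no deterministic online cake cutting procedure is proportional, envy free or equitable. We ask how many players can be treated fairly when the procedure may randomize. A known number $n$ of players arrive, with additive valuations and an arrival order fixed in advance by an adversary. At most $k<n$ players fit in the room, pieces may be disconnected, and the whole cake is handed out. The best expected number of players who receive a proportional share is $(1-1/e)n+O(\sqrt{nk})$. For every fixed $\alpha\in(0,1)$, the best expected number who are envy free up to the factor $\alpha$ is $k+n^{1/3}$, up to polylogarithmic factors. For exact envy freeness it lies between $\Omega(k+\log n/\log\log n)$ and $k\,2^{O(\sqrt{\log n})}$. For deterministic procedures, all three numbers equal $k$.
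\end{abstract}

\section{Introduction}

\begin{quote}
{\em The party has begun and there is a queue for the cake. The kitchen is small, so you must send some guests away with their plates before you can meet the others. You know that you cannot please everybody. You do, however, have a coin in your pocket. How many guests can you please?}
\end{quote}

Walsh \cite{walsh10,walsh11} introduced online cake cutting, in which some player departs before the last player arrives. His basic theorem is that no online procedure is proportional, envy free or equitable. The proof lets the last player value a piece that has already left the room. It exhibits one disappointed player, and it needs the procedure to be deterministic. It does not say whether a good procedure disappoints a few players or nearly all of them.

We answer this question for randomized procedures, assuming that the number $n$ of players is known, that pieces may be disconnected, and that the adversary fixes the valuations without seeing the coin tosses. When the room holds a constant number $k$ of players, the best expected number of players treated fairly is as follows.

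\begin{center}
\begin{tabular}{l|c|c|c}
 & deterministic & randomized, at least & randomized, at most\\ \hline
proportional & $k$ & $(1-1/e)n-1$ & $(1-1/e)n+O(\sqrt n)$\\
envy free up to fixed $\alpha<1$ & $k$ & $\Omega((n/\log n)^{1/3})$ & $O(n^{1/3}\log^3 n)$\\
exactly envy free & $k$ & $\Omega(\log n/\log\log n)$ & $2^{O(\sqrt{\log n})}$
\end{tabular}
\end{center}

Offline, all three properties can be given to every player. Online, they can be given to $\Theta(n)$, $n^{1/3+o(1)}$ and $n^{o(1)}$ players respectively. The last column strengthens Walsh's impossibility theorem, and the middle column shows that the constant $1-1/e$ and the exponent $1/3$ cannot be improved. For exact envy freeness we determine the exponent but not the order of growth. We also show that the equitability part of the theorem can be evaded with high probability, provided cake may be thrown away.

\section{Online cake cutting}

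The cake is $[0,1)$. A \emph{piece} is a finite, possibly empty, union of half-open intervals. Players $1,\dots,n$ arrive in this order. On arrival, player $i$ reveals a valuation $v_i$, which is an atomless probability measure on the cake. We do not consider strategic reports. At some point player $i$ departs with a piece $S_i$, which never changes afterwards. The pieces are disjoint. The procedure knows $n$.

A procedure has \emph{room $k$} iff at most $k$ players are ever present together. Thus at most $k-1$ players are waiting just before each arrival. With room 1, every player departs at once. Walsh's online cut-and-choose and mark-and-choose procedures have room 2. His requirement that somebody departs before the last arrival is room $n-1$. Throughout, $1\le k<n$.

A randomized procedure draws a random seed and then acts deterministically. An \emph{instance} $(v_1,\dots,v_n)$ may depend on the procedure but not on the seed. For our impossibility results we draw an instance from a countable set, independently of the seed, and bound an expectation. The bound then holds for some fixed instance.

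We write $\lambda$ for Lebesgue measure and $|\mu|$ for the total mass of a measure $\mu$. The \emph{dyadic intervals of depth $D$} are the intervals $[j2^{-D},(j+1)2^{-D})$. We use Alon's splitting theorem \cite{alon} in the following form: given finitely many valuations and an integer $m\ge1$, any piece can be partitioned into $m$ pieces to which each of these valuations assigns equal values.

\section{Desirable properties}

We state each property for a single player, so that we can count the players who enjoy it.

\subsection{Proportionality}

Player $i$ is \emph{served} iff $v_i(S_i)\ge 1/n$. Let $\Prop(n,k)$ be the supremum, over randomized procedures with room $k$, of the infimum over instances of the expected number of served players.

\subsection{Envy freeness}

Let $0<\alpha\le1$. Player $i$ is \emph{$\alpha$-content} iff
\[
v_i(S_i)\ge\alpha\, v_i(S_j)\ \text{ for all } j, \qquad\text{and}\qquad v_i(S_i)\ge\alpha/n .
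\]
The comparison is with all players, both earlier and later. If the whole cake is allocated, the second condition follows from the first. We include it so that our impossibility results also cover procedures that discard cake, which could otherwise remove all envy by discarding everything. Define $\EF_\alpha(n,k)$ like $\Prop(n,k)$, but counting $\alpha$-content players.

\subsection{Equitability}

A set of players is treated \emph{equitably} iff $v_i(S_i)$ is the same positive number for all its members. We shall see that the players counted in our lower bound on $\Prop(n,k)$, except perhaps the last to arrive, are also treated equitably.

\section{General results}

Walsh's adversary already gives the answer for deterministic procedures.

\begin{theorem}\label{thm:det}
The largest number of served players that a deterministic procedure with room $k$ can guarantee is $k$. The same holds for $\alpha$-content players, for every $\alpha\in(0,1]$.
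\end{theorem}

\begin{proof}
Wait for the first $k$ players, split the cake into $n$ pieces that each of them values equally, and give one piece to every player. The first $k$ players are served and 1-content. Conversely, let all arrivals have valuation $\lambda$ until somebody first departs with a nonempty piece, and let all later arrivals value only that piece. Only the players present at that moment can receive positive value.
\end{proof}

Our main result concerns randomized procedures.

\begin{theorem}\label{thm:main}
Let $1\le k<n$ and fix $\alpha\in(0,1)$. Then
\begin{enumerate}
\item[(a)] $(1-1/e)n-1\ \le\ \Prop(n,k)\ \le\ (1-1/e)n+2\sqrt{nk}+1$;
\item[(b)] $\Omega\big(k+(n/\log n)^{1/3}\big)\ \le\ \EF_\alpha(n,k)\ \le\ O\big(k\log^2 n+n^{1/3}\log^3 n\big)$;
\item[(c)] $\Omega(k+\log n/\log\log n)\ \le\ \EF_1(n,k)\ \le\ k\,2^{O(\sqrt{\log n})}$.
\end{enumerate}
The hidden constants depend at most on $\alpha$. The lower bounds are attained by procedures that allocate the whole cake. The upper bounds hold even if cake may be discarded and all valuations have piecewise constant densities.
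\end{theorem}

We prove the upper bounds in this section. The lower bounds follow from Theorem~\ref{thm:det} together with Theorems~\ref{thm:draw}, \ref{thm:scatter} and~\ref{thm:trim}, whose procedures all have room 1.

\subsection{Limits on proportionality}

We let the players concentrate more and more closely on a hidden point. Serving a player risks giving this point away, and then later players find nothing that they want.

\begin{theorem}\label{thm:propupper}
We have $\Prop(n,k)\le(1-1/e)n+2\sqrt{nk}+1$. In addition, $\Prop(n,k)<n$ for every $k<n$, and $\Prop(n,1)\le n\big(1-(1-1/n)^n\big)$.
\end{theorem}

\begin{proof}
Fix a procedure and $\eta>0$. Split the players into consecutive blocks of sizes $n_1,\dots,n_m$, with $n_b\ge k$ for $b<m$. Draw $x$ uniformly from the cake. Let $I_b$ be the dyadic interval of depth $D_b$ containing $x$, for depths $0=D_1<D_2<\cdots$ chosen below. Every player in block $b$ has the uniform valuation on $I_b$.

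Call a player in block $b<m$ \emph{early} if they depart before the first arrival of block $b+1$. Let $U_b$ be the union of the pieces of the early players of block $b$, and let $a_b$ be the number of these players who are served. Both are determined by the seed and $I_b$. Almost surely $x$ is not an endpoint of $U_b$. So, given $D_1,\dots,D_b$, we can choose $D_{b+1}$ so large that
\[
\Pr[x\in U_b\text{ and }I_{b+1}\not\subseteq U_b]\le\eta .
\]
Let $Z_b$ be the indicator of the event $x\notin U_1\cup\dots\cup U_{b-1}$. Put $X_b=\min(n_b,a_b+k-1)$ for $b<m$, and $X_m=n_m$. At most $X_b$ players of block $b$ are served. Outside an event of probability at most $m\eta$, nobody is served in any block with $Z_b=0$. The expected number of served players is therefore at most $\E\sum_bZ_bX_b+nm\eta$.

Let $\mathcal F_b$ be generated by the seed, $I_b$ and $Z_1,\dots,Z_b$. Given $\mathcal F_b$, if $Z_b=1$ then $x$ is uniform on $I_b\setminus(U_1\cup\dots\cup U_{b-1})$. The set $U_b$ is disjoint from $U_1,\dots,U_{b-1}$ and covers at least a fraction $a_b/n$ of $I_b$. Hence $\E[Z_{b+1}\mid\mathcal F_b]\le Z_b(1-a_b/n)$. Define
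\[
W_m=n_m,\qquad W_b=n_b+\Big(1-\frac{n_b-k+1}{n}\Big)W_{b+1}.
\]
As $0\le W_{b+1}\le n$, the function $a\mapsto\min(n_b,a+k-1)+(1-a/n)W_{b+1}$ is largest at $a=n_b-k+1$, where it equals $W_b$. Backward induction gives $\E[\sum_{c\ge b}Z_cX_c\mid\mathcal F_b]\le Z_bW_b$. Since $\eta$ is arbitrary,
\[
\Prop(n,k)\le W_1=\sum_{b=1}^m n_b\prod_{c<b}\Big(1-\frac{n_c-k+1}{n}\Big).
\]

For $k=1$, blocks of size 1 give $n(1-(1-1/n)^n)$. Two blocks of sizes $k$ and $n-k$ give $n-(n-k)/n<n$. Finally, take blocks of size $B=\lceil\sqrt{nk}\rceil$, the last possibly smaller. For block $j+1$ we have $jB<n$, so its product is at most $e^{-j(B-k)/n}\le e^{-jB/n}+k/B$. Thus
\[
W_1\le B+n\int_0^1e^{-s}\,ds+\frac{nk}{B}\le(1-1/e)n+2\sqrt{nk}+1. \qedhere
\]
\end{proof}

\subsection{Limits on envy freeness}

Here later players put value on narrow spikes, which are placed at random wherever earlier players had value. Once many players have left with pieces of similar value, one of these pieces contains a spike worth much more. A later player is then content only with a piece of much greater value, and there are few orders of magnitude available. Spikes must also be placed inside earlier spikes, since otherwise these would be safe places from which to take cake. For exact envy freeness we repeat the construction in several tiers, each a minute perturbation of the one above.

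\begin{theorem}\label{thm:efupper}
Let $0<\alpha\le1$ and $n\ge\max(4,2/\alpha)$. Let $R\ge2$, and let $B,d,g$ be positive integers with $B2^{dg}\ge n\ge2^d$. Put
\[
\Lambda=\lfloor5\log_Rn\rfloor,\qquad T=\frac{64R(\Lambda+1)2^{g/2}\ln n}{\alpha}.
\]
If $d=1$ or $\alpha=1$, then
\[
\EF_\alpha(n,k)\le2+\binom{\Lambda+d}{d}\big(B+dg(k+T)\big).
\]
\end{theorem}

For the upper bound in Theorem~\ref{thm:main}(b), take $n$ large, $d=1$, $R=2$, $B=\lceil n^{1/3}\ln^2n\rceil$ and $g=\lceil\log_2(n/B)\rceil$. Then $\Lambda$ and $g$ are $O(\log n)$, and $T=O(n^{1/3}\log n)$. For the upper bound in (c), take $B=1$, $d=g=\lceil\sqrt{\log_2n}\rceil$ and $R=2^d$. Then $\Lambda\le5d$, the binomial coefficient is at most $2^{6d}$, and $T=2^{O(d)}$.

\begin{proof}
Fix a procedure with room $k$. Set
\[
\rho=\tfrac14\,2^{-g/2},\qquad\delta=n^{-6},\qquad\theta_c=R^c/n^2,\qquad\omega_c=4R\theta_c/\alpha\qquad(0\le c\le\Lambda).
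\]

\medskip\noindent\emph{Step 1: the instance.}
Take a complete binary tree of depth $dg$. Place the players at its leaves from left to right, $B$ to a leaf, until they run out. For $1\le r\le d$, the internal nodes at depths $(r-1)g,\dots,rg-1$ form \emph{tier} $r$. For an internal node $J$, let $J^-$ and $J^+$ be the sets of leaves below its left and right children. We say that $J$ \emph{opens} when the first player in $J^+$ arrives.

We attach a random measure $\kappa_J$ to each internal node, treating the nodes in order of the first leaf of $J^+$. If $J^+$ holds no player, then $\kappa_J=0$. Otherwise, if $J$ is in tier $r$, let
\[
\nu_J=\lambda+\sum\{\kappa_K: K\text{ has tier at most }r\text{ and }K^+\cap J^-\ne\emptyset\}.
\]
Every $K$ in this sum precedes $J$. For each $c\in\{0,\dots,\Lambda\}$, draw a fresh Poisson point process on the cake with intensity measure
\[
\frac{\rho}{(\Lambda+1)\,\omega_c}\,\nu_J .
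\]
For each of its points, spread mass $\omega_c$ uniformly over the dyadic interval of depth $D_J$ containing the point. We call this a \emph{spike}. The measure $\kappa_J$ is the sum of all these spikes. The depths $D_J$ are constants chosen in Step 3. Whatever they are, $\E|\kappa_J|=\rho\,\E|\nu_J|$.

For a leaf $b$ and $0\le r\le d$, put
\[
\mu_b^r=\lambda+\sum\{\kappa_K: K\text{ has tier at most }r\text{ and }b\in K^+\},\qquad V_b=\sum_{r=1}^d\delta^r\mu_b^r .
\]
A player $i$ at leaf $b$ has valuation $V_b/|V_b|$. We write $\mu_i^r=\mu_b^r$, $V_i=V_b$ and $y_i^r=\mu_i^r(S_i)$. Three facts follow from the definitions, for any node $J$ of tier $r$ that opens.
\begin{enumerate}
\item[(i)] $\nu_J\ge\mu_i^r$ for players $i$ in $J^-$, and $\mu_t^r\ge\kappa_J$ for players $t$ in $J^+$.
\item[(ii)] For $s<r$, all players below $J$ have the same measure $\mu^s$.
\item[(iii)] Everything that happens before $J$ opens is determined by the seed and the measures of the nodes preceding $J$.
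\end{enumerate}

\medskip\noindent\emph{Step 2: the masses stay small.}
We show by induction on $r$ that $\E|\mu_b^r|\le2^r$ for every leaf $b$. This is clear for $r=0$. For $r\ge1$, let $A=2^{r-1}$ and $m_j=2\rho A(1+2\rho2^j)$. Since $\rho g\le3/8$ and $\rho^22^g=1/16$, we have
\[
\sum_{j=0}^{g-1}m_j\le2A(\rho g+2\rho^22^g)\le A,
\]
and, for $j<g$,
\[
\sum_{h=0}^{j-1}2^{j-1-h}m_h\le2\rho A\,2^j(1+\rho j)\le4\rho A\,2^j .
\]
Say that a node of tier $r$ has \emph{height} $j$ if its depth is $rg-1-j$. We claim that such a node $J$ has $\E|\kappa_J|\le m_j$. Assume this for the preceding nodes of tier $r$. The measure $\nu_J$ has three parts.
\begin{itemize}
\item The measure $\mu^{r-1}$ common to the leaves below $J$ has expected mass at most $A$.
\item Ancestors of $J$ in tier $r$ have distinct heights, so they contribute at most $A$.
\item The left subtree of $J$ contains $2^{j-1-h}$ nodes of tier $r$ of each height $h<j$, and these contribute at most $4\rho A2^j$.
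\end{itemize}
So $\E|\kappa_J|\le\rho(2A+4\rho A2^j)=m_j$, as claimed. A leaf has one ancestor of each height in tier $r$, so $\E|\mu_b^r|\le A+\sum_jm_j\le2^r$.

At most $n$ leaves hold players, and $2^d\le n$. By Markov's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:mass}
|\mu_i^r|\le n^3\quad\text{for all players $i$ and all $r\le d$.}
\end{equation}

\medskip\noindent\emph{Step 3: large groups are hit by spikes.}
Let $J$ be a node of tier $r$ that opens. Let $G(J,c)$ be the set of players $i$ in $J^-$ such that
\begin{itemize}
\item $i$ departs before $J$ opens,
\item $\theta_c\le y_i^r<R\theta_c$, and
\item $v_i(S_i)\ge\alpha v_i(S_j)$ for every player $j$ who departs before $J$ opens.
\end{itemize}
By (iii), this set and its members' pieces are determined before the points of $J$ are drawn. If $|G(J,c)|\ge T$, then by (i) the union of these pieces has $\nu_J$-measure at least $T\theta_c$. The number of points of the $c$th process in this union is then Poisson with mean at least
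\[
\frac{\rho\,T\theta_c}{(\Lambda+1)\,\omega_c}=4\ln n ,
\]
so it is zero with probability at most $n^{-4}$.

We now choose the depths, in the order of the nodes. The joint law of the points of $J$ and the pieces allocated before $J$ opens depends only on the earlier depths. Almost surely there are finitely many points, and none is an endpoint of such a piece. So we can take $D_J$ large enough that, with probability at least $1-n^{-4}$, every point lying in such a piece has its whole spike in that piece.

Fewer than $n$ nodes open, and $n(\Lambda+2)n^{-4}\le1/n$. Hence, with probability at least $1-1/n$, for all such $J$ and all $c$,
\begin{equation}\label{eq:hit}
|G(J,c)|\ge T\quad\Longrightarrow\quad\kappa_J(S_i)\ge\omega_c\text{ for some }i\in G(J,c).
\end{equation}
Outcomes in which \eqref{eq:mass} or \eqref{eq:hit} fails contribute at most 2 to the expected number of $\alpha$-content players. From now on we assume that both hold.

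\medskip\noindent\emph{Step 4: a large group excludes later players.}
Let $J$ be in tier $r$. Suppose that $G(J,c)$ contains an $\alpha$-content player $j$, and that $J^+$ holds an $\alpha$-content player $t$ with $y_t^r<R\theta_c$. We claim that $|G(J,c)|<T$. If not, take $i\in G(J,c)$ with $\kappa_J(S_i)\ge\omega_c$.

If $d=1$, then $v_t$ is a multiple of $\mu_t^1$, and $\alpha\mu_t^1(S_i)\ge4R\theta_c>y_t^1$. So $t$ is not $\alpha$-content, a contradiction.

Suppose instead that $\alpha=1$. Players $t$ and $j$ envy nobody. Player $i$ need not be 1-content, but does not envy $j$, by the definition of $G(J,c)$. (The case $i=j$ is allowed.) Adding three inequalities gives
\[
V_t(S_i)+V_i(S_j)+V_j(S_t)\le V_t(S_t)+V_i(S_i)+V_j(S_j).
\]
By (ii), the terms with coefficient $\delta^s$, $s<r$, cancel. Divide what remains by $\delta^r$. By (i), the left side is at least $\kappa_J(S_i)\ge4R\theta_c$. By \eqref{eq:mass}, the right side is at most
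\[
y_t^r+y_i^r+y_j^r+6\delta n^3<3R\theta_c+6n^{-3}\le4R\theta_c ,
\]
using $R\theta_c\ge2n^{-2}$. This contradiction proves the claim.

\medskip\noindent\emph{Step 5: counting.}
If $i$ is $\alpha$-content, then
\[
\delta y_i^1+2\delta^2n^3\ge V_i(S_i)\ge\frac{\alpha}{n}|V_i|\ge\frac{2\delta}{n^2}.
\]
Therefore $n^{-2}\le y_i^1\le\dots\le y_i^d\le n^3$. The \emph{signature} of $i$ is the sequence $(c_1,\dots,c_d)$ defined by $\theta_{c_r}\le y_i^r<R\theta_{c_r}$. It is a nondecreasing sequence in $\{0,\dots,\Lambda\}$, so there are at most $\binom{\Lambda+d}{d}$ signatures.

Consider the $\alpha$-content players with a given signature, and let $t$ be the last of them to arrive. At most $B$ of them are at the leaf of $t$. Each of the others lies in $J^-$ for one of the at most $dg$ nodes $J$ with $t$ in $J^+$. Fix such a $J$, of tier $r$. At most $k-1$ of these players in $J^-$ are still waiting when $J$ opens. The rest belong to $G(J,c_r)$, and by Step 4 there are fewer than $T$ of them. So at most $B+dg(k+T)$ of the $\alpha$-content players have the given signature.
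\end{proof}

\section{Online Mark-and-Draw}

We turn to procedures. The first has an integer parameter $M\ge n$. If player $t$ finds the piece $L_t$ remaining, they mark $\lfloor Mv_t(L_t)\rfloor$ disjoint \emph{lots} in $L_t$, each worth exactly $1/M$ to them. They then draw a number uniformly from $\{1,\dots,M\}$. If there is a lot with that number, they \emph{win} it and depart with it. Otherwise they depart with nothing. The last player also takes whatever remains.

The blank tickets are important. A player who finds little of value left would need a large fraction of it, and we compensate by letting them win less often.

\begin{example}
Take three players, with uniform valuations on $[0,1)$, $[0,\frac12)$ and $[\frac12,1)$ respectively, and let $M=3$. The first player marks the three thirds of the cake. Suppose they draw $[0,\frac13)$. The second player can then mark only one lot, $[\frac13,\frac12)$, and wins it with probability $\frac13$. The third player takes the rest and is served in either case.
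\end{example}

\begin{theorem}\label{thm:draw}
With $M=n$, the expected number of players who win in online mark-and-draw is at least
\[
n\big(1-(1-1/n)^n\big)-1\ \ge\ (1-1/e)n-1 .
\]
The winners are served, and the winners other than player $n$ are treated equitably. For any $M\ge n$, if the final remainder is discarded, then all $n$ players are treated equitably with probability at least $1-n^2/M$.
\end{theorem}

\begin{proof}
The lots of a player $s$ are disjoint, and each is drawn with probability $1/M$. So for $s<t$ we have $\E[v_t(L_{s+1})\mid L_s]\ge(1-1/M)v_t(L_s)$. It follows that $\E v_t(L_t)\ge(1-1/M)^{t-1}$, and
\[
\Pr[t\text{ wins}]=\frac{\E\lfloor Mv_t(L_t)\rfloor}{M}\ge\Big(1-\frac1M\Big)^{t-1}-\frac1M .
\]
For $M=n$, sum over $t$, and note that every lot is worth $1/n$ to its winner. For general $M$, the right side is at least $1-t/M$, so everybody wins with probability at least $1-n^2/M$.
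\end{proof}

By Theorem~\ref{thm:propupper}, this procedure is within one player of the best procedure with room 1, for every $n$. It is asymptotically optimal whenever $k=o(n)$.

\section{Online Scatter-or-Pick}

Our second procedure keeps an imaginary partition of the cake into intervals, called \emph{crumbs}, which are nearly worthless to the players seen so far. If the next few players also find every crumb small, then scattering the crumbs among them at random leaves little envy. If not, one of them has found a valuable crumb, and can be given part of it without making earlier players envious. The main point of the proof is that such gifts also rarely make later players envious.

Fix $\alpha\in(0,1)$ and put
\[
\varepsilon=\frac{1-\alpha}{2},\quad
\ell=\Big\lfloor\Big(\frac{n}{\ln n}\Big)^{1/3}\Big\rfloor,\quad
N=\Big\lfloor\frac{n}{2\ell}\Big\rfloor,\quad
w=\frac{\varepsilon^2}{3\ell\ln(4\ell)},\quad
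q=\Big\lfloor\frac{wn}{2}\Big\rfloor .
\]
We take $n$ large enough that $q\ge1$. Divide the first $N\ell\le n/2$ players into $N$ consecutive \emph{windows} of $\ell$ players. At the start of window $b$ we have a finite partition $P_b$ into crumbs, where $P_1=\{[0,1)\}$.

Window $b$ is \emph{loud} if one of its players values some crumb of $P_b$ at $w$ or more, and \emph{quiet} otherwise. In a loud window, the first such player is the \emph{leader}. Let $C_b$ be the leftmost crumb worth at least $w$ to the leader. The leader marks $q$ disjoint intervals in $C_b$, each worth exactly $2/n$ to them. These are the \emph{lots} of the window. After any window $b$, we refine $P_b$ by a fixed rule to a partition $P_{b+1}$ in which every lot is a union of crumbs, and every crumb is worth at most $2/n$ to every player so far. All of this can be done online, and none of it depends on any random choice.

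Before the first arrival, a fair coin selects one of two modes.
\begin{description}
\item[Scatter.] Choose a window $b$ uniformly at random. When it starts, assign each crumb of $P_b$ independently and uniformly to one of its $\ell$ players. All other players get nothing.
\item[Pick.] Each leader independently draws a number uniformly from $\{1,\dots,2n\}$. If it is at most $q$, the lot with that number is \emph{drawn}, and the leader departs with whatever part of it is unallocated. Nothing else is given to the first $N\ell$ players. The remaining cake is then split into $n-N\ell$ pieces that each of the first $N\ell$ players values equally, and these go to the remaining players.
\end{description}

\begin{example}
Suppose our three players are the first of $n=24$, and use the toy parameters $\ell=1$, $w=\frac14$ and $q=3$. The first window is loud. Its leader marks $[0,\frac1{12})$, $[\frac1{12},\frac16)$ and $[\frac16,\frac14)$, and we can take $P_2$ to consist of twelve equal intervals. The second player values each of these at $\frac16$ or less, so the second window is quiet.
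\end{example}

\begin{theorem}\label{thm:scatter}
For fixed $\alpha\in(0,1)$, the expected number of $\alpha$-content players under online scatter-or-pick is $\Omega((n/\log n)^{1/3})$ on every instance.
\end{theorem}

\begin{proof}
Both modes allocate the whole cake, so we need only check envy.

Suppose first that at least half of the windows are quiet, and consider the scatter mode. Condition on the choice of a quiet window, and let $s,t$ be players in it. Then $v_t(S_s)$ is a sum of independent variables in $[0,w]$ and has mean $1/\ell$. By the Chernoff bound,
\[
\Pr\big[\,|v_t(S_s)-1/\ell|>\varepsilon/\ell\,\big]\le2\exp\Big(-\frac{\varepsilon^2}{3\ell w}\Big)=\frac1{2\ell}.
\]
Since $(1-\varepsilon)/(1+\varepsilon)\ge\alpha$, a union bound over $s$ shows that $t$ is $\alpha$-content with probability at least $1/2$. This mode therefore makes at least $\ell/4$ players $\alpha$-content in expectation.

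Now suppose that at least half of the windows are loud, and consider the pick mode. Let $t$ be the leader of window $b$. Call a lot of an earlier window \emph{heavy} if $t$ values it at $2/n$ or more. We claim that there are at most $n$ heavy lots, even though lots from different windows may be nested.

Go through the windows $a<b$ in order, maintaining a family $F$ of pairwise disjoint heavy lots, initially empty. Suppose window $a$ has $h_a\ge1$ heavy lots. They all lie in the crumb $C_a$. Every member of $F$ is a union of crumbs of $P_a$, so at most one member meets $C_a$. Delete this member, if there is one, and insert the $h_a$ new lots. The family remains disjoint and grows by at least $h_a-1$. A disjoint family of heavy lots has at most $n/2$ members. Hence $\sum_ah_a\le n/2+N\le n$, as claimed.

Each lot is drawn with probability $1/(2n)$. So, with probability at least $1/2$, no heavy lot is drawn. Independently, $t$ draws a lot with probability $q/(2n)$. Suppose that both events occur. The crumb $C_b$ is worth at least $w\ge2/n$ to $t$, so it is not contained in an earlier drawn lot. As these lots are unions of crumbs of $P_b$, it is disjoint from all of them. Thus $t$ receives a whole lot, and $v_t(S_t)=2/n$. No other piece is worth more to $t$:
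\begin{itemize}
\item the piece of an earlier leader is empty or lies in a lot that is not heavy;
\item the piece of the leader of a later window $a$ lies in one crumb of $P_a$;
\item each of the final pieces is worth at most $1/(n-N\ell)\le2/n$.
\end{itemize}
So each leader is 1-content with probability at least $q/(4n)$. The expected number of 1-content players in this mode is at least
\[
\frac{Nq}{8n}=\Omega(Nw)=\Omega\Big(\frac{n}{\ell^2\log n}\Big)=\Omega(\ell).
\]
In either case, the coin selects the appropriate mode with probability $1/2$.
\end{proof}

\section{Online Trim-and-Draw}

The scatter mode leaves a little envy, and Theorem~\ref{thm:main}(c) shows that in a small room this cannot be repaired without losing most of the content players. Nevertheless, room 1 is enough to make an unbounded number of players exactly envy free. We use a randomized online form of the trimming method of Brams and Taylor \cite{bt}, with the equalizing step of Segal-Halevi, Hassidim and Aumann \cite{sha}.

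Let $n\ge4$, let $m$ be the largest integer with $4(8m)^{m-1}\le n$, and put $f_j=(8m)^{m-j}$. Note that $m\le n/2$. We keep an imaginary partition of the whole cake into intervals, called \emph{slices}, starting from $\{[0,1)\}$. Player $j\le m$ finds the largest $\tau_j$ with
\[
\sum_{\text{slices }X}\lfloor v_j(X)/\tau_j\rfloor\ge f_j .
\]
While some slice is worth more than $\tau_j$ to them, they cut a slice worth exactly $\tau_j$ from its left end. The number of cuts is the limit of $\sum_X\lfloor v_j(X)/\tau\rfloor$ as $\tau$ decreases to $\tau_j$, so it is less than $f_j$. Afterwards no slice is worth more than $\tau_j$ to player $j$, and at least $f_j$ slices are worth exactly $\tau_j$. The leftmost $f_j$ of these are the \emph{favourites} of $j$. The player draws a favourite uniformly at random and departs with its unallocated part. After player $m$, the remaining cake is split into $n-m$ pieces that each of the first $m$ players values equally, one for each later player.

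\begin{example}
With the toy values $f_1=4$ and $f_2=2$, our first player cuts the cake into quarters. The second player makes no cut, and has the two left quarters as favourites. If the first player draws one of the two right quarters, neither player envies the other.
\end{example}

\begin{theorem}\label{thm:trim}
Under online trim-and-draw, with probability at least $1/2$ the first $m=\Omega(\log n/\log\log n)$ players are all 1-content.
\end{theorem}

\begin{proof}
The slices and favourites do not depend on the draws. There are never more than $2f_1\le n/2$ slices, so every $\tau_j$ is at least $2/n$. Call a favourite of $j$ \emph{spoiled} if a later player cuts it or has it as a favourite. At most $2\sum_{i>j}f_i\le f_j/(2m)$ favourites of $j$ are spoiled. So, with probability at least $1/2$, nobody draws a spoiled favourite.

In that case the drawn slices are disjoint, and player $j$ receives value $\tau_j$. In the partition left by $j$, the piece of an earlier player is a slice, and the piece of a later player $i\le m$ lies within a slice. Each is worth at most $\tau_j$ to $j$. The final pieces are worth at most $1/(n-m)\le2/n\le\tau_j$.
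\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related work}

The model and the impossibility theorem are due to Walsh \cite{walsh10,walsh11}. He responds to the impossibility by weakening the properties, so that players ignore cake allocated before they arrive. We keep the comparison with the whole cake and with all players, and count those for whom it succeeds. We know of no earlier bounds on these counts for randomized online cake cutting.

Li, Li and Li \cite{lll} respond by allowing cake to be recalled from one player at each arrival. They give deterministic algorithms that are proportional within a factor $O(\log n)$ or envy free within a factor $O(n)$. They also observe that no deterministic approximation is possible without recall, and that fairness of \emph{expected values} is trivial to achieve. Our counts refer to the allocation actually made, and nothing is recalled. Kash, Procaccia and Shah \cite{kps} and Friedman, Psomas and Vardi \cite{fpv} consider arriving players who share homogeneous resources.

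For indivisible items and arriving players, Kulkarni, Mehta and Shahkar \cite{kms} obtain approximate maximin shares when the possible valuations are known in advance. Chawla {\it et al.} \cite{chawla} and, for chores, Li, Wang and Wu \cite{lww} continue this line of work with randomized algorithms. Its aim is an approximate share for every player. Guaranteeing a full share to a fraction of the players was proposed for maximin shares by Hosseini and Searns \cite{hs}. Chen and Zhu \cite{cz} study this objective when the goods, rather than the players, arrive online. Chen and Long \cite{cl} study the realized fairness of randomized algorithms with arriving goods.

The constant $1-1/e$ is familiar from online matching, and the instance in Theorem~\ref{thm:propupper} is in the spirit of the nested instance of Karp, Vazirani and Vazirani \cite{kvv}. Limiting envy by assigning small items at random, as in our scatter mode, is a standard idea; see Benad\`e {\it et al.} \cite{bkpp}.

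\section{Conclusions}

We have measured how much fairness survives when cake is cut online, for valuations fixed in advance. In a room of constant size, randomization gives a proportional share to a fraction $1-1/e$ of the players, approximate envy freeness to $n^{1/3+o(1)}$ of them, and exact envy freeness to an unbounded but subpolynomial number. Some gaps remain. We have not determined the logarithmic factors for approximate envy freeness, nor the best fraction for proportionality when $k$ is linear in $n$. The widest gap is for exact envy freeness, where we do not know whether $\EF_1(n,1)$ is polylogarithmic. It would also be interesting to find these counts when pieces must be connected, or when players may misreport their valuations.

\end{document}
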